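\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the reduction theorem for qualitative games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Patriche (2013) showed that iterated elimination of strictly dominated
strategies has a unique maximal reduction, which is nonempty and compact, in a
class of qualitative games with compact strategy sets. The preferences are
irreflexive, have open lower sections, and satisfy a transitivity condition
relative to a reflexive correspondence with closed values. We give a short,
self-contained proof. A maximal chain replaces the theorem of fixed point type
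used in the original argument, and the induction showing that each round of
elimination is compact is no longer needed. The original assumptions of
convexity, linear structure and Hausdorff separation are not used.
\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

Since the work of Bernheim \cite{Be} and Pearce \cite{Pe}, rational play has
often been described by discarding unreasonable strategies round after round.
The basic procedure of this kind is the iterated elimination of strictly
dominated strategies (IESDS). Versions of it were studied by Gilboa, Kalai and
Zemel \cite{GKZ}, Milgrom and Roberts \cite{MR}, Chen, Long and Luo \cite{CLL}
and Apt \cite{Apt}, and more recently by Luo, Qian and Qu \cite{LQQ} and
Crescenzi \cite{Cr}.

In an infinite game, the outcome of IESDS can be empty, can depend on the order
of removal, or can still contain dominated strategies. Dufwenberg and Stegeman
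\cite{DS} showed that there is exactly one maximal reduction, and that it is
nonempty, when the strategy sets are compact and the payoffs are continuous.
Patriche \cite[Theorem 9]{Pa} obtained this conclusion for compact qualitative
games, in which preference correspondences take the place of payoffs. Her
preferences are irreflexive, have open lower sections and convex values, and
satisfy a transitivity condition, property $T$, relative to a reflexive
correspondence with closed convex values. Corollary \ref{cor:P} below gives the
full statement.

The proof in \cite{Pa} has three substantial steps. First, a dominated strategy
is shown to have an undominated dominator. This rests on Chang's maximal element
theorem \cite[Theorem 7]{Pa}, a result strong enough to imply Brouwer's fixed
point theorem. Second, the sets that survive each round are shown to be compact,
by an induction that represents them as intersections of projections. Third, a
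further compactness argument shows that nothing can be removed from the limit.
The last two steps also occur in treatments of games with payoffs. See
\cite[Theorem 10]{Pa2} and, for dominance by mixed strategies, the recent note
of Echenique and Friedenberg \cite[Lemmas 2 and 3]{EF}.

We simplify the argument in two places. For the first step, we observe that
property $T$ forces every maximal chain of the dominance relation to have a
greatest element. This adapts the classical argument of Wallace \cite{Wal} and
Ward \cite{War} for compact ordered spaces, and it needs neither convexity nor a
fixed point theorem. The second step is omitted altogether. We intersect the
\emph{closures} of the surviving sets, so that the result is compact by
construction. One application of the tube lemma shows that it contains no
dominated strategy, and it must therefore be the true limit.

The deduction of uniqueness from undominated dominators is due to Dufwenberg and
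Stegeman. We include its few lines, phrased in terms of stable sets in the
spirit of \cite{Apt,CLL}. Besides Theorem 9 of \cite{Pa}, the proof yields the
three uniqueness theorems of that paper for majorized correspondences, and
Theorem 1 of \cite{DS}.

Section 2 fixes the notation and lists the textbook facts that we use. Section 3
defines game reduction, gives two examples, and then proves two lemmas and the
main results. Section 4 closes with some comments.

\section{PRELIMINARIES AND NOTATIONS}

\subsection{TOPOLOGICAL PROPERTIES OF CORRESPONDENCES}

We write $\cl A$ for the closure of $A$ and $2^{Y}$ for the set of subsets of
$Y$. The \emph{lower sections} of a correspondence $P:X\to 2^{Y}$ are the sets
$P^{-1}(y)=\{x\in X: y\in P(x)\}$. A subset of a topological space $X$ is
\emph{compactly open} if its trace on every compact set is relatively open. When
$X$ is compact, this is the same as being open.

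We use Tychonoff's theorem, Hausdorff's maximal principle (each point of a
partially ordered set lies in a maximal chain), and two immediate consequences
of compactness. None of them requires a separation axiom.

\begin{enumerate}
\item[(F1)] Take a nonempty family of closed subsets of a compact space, totally
ordered by inclusion. An open set that contains their intersection contains one
of them. In particular, if all of them are nonempty, so is their intersection.

\item[(F2)] (Tube lemma.) If $F$ is compact and an open subset $W$ of a product
of two spaces contains $\{x\}\times F$, then $W$ contains $V\times F$ for some
neighborhood $V$ of $x$.
\end{enumerate}

\subsection{QUALITATIVE GAMES}

The set $I$ of players is nonempty and may be infinite. Player $i$ chooses from
a nonempty topological space $G_i$. We give $X=\prod_{j\in I}G_j$ and
$G_{-i}=\prod_{j\neq i}G_j$ the product topology. When player $i$ is under
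discussion, a point of $X$ is written $(x,s)$, with $x\in G_i$ and
$s\in G_{-i}$.

\begin{definition}[Patriche \cite{Pa}]
A \emph{general qualitative game with property $T$} is a family
$G=(G_i,P_i,Q_i)_{i\in I}$, where $P_i,Q_i:X\to 2^{G_i}$ satisfy, for all
$x,y\in G_i$ and $s\in G_{-i}$,
\[
P_i(x,s)\subseteq Q_i(x,s),\qquad
y\in P_i(x,s)\ \Longrightarrow\ Q_i(y,s)\subseteq P_i(x,s).
\]
\end{definition}

One may think of $P_i(x,s)$ as the replies to $s$ that are better than $x$, and
of $Q_i(x,s)$ as those that are at least as good.

\begin{definition}
The game $G$ satisfies \emph{Condition (A)} if it has property $T$ and, for all
$i\in I$ and $(x,s)\in X$:
\begin{enumerate}
\item[i)] $G_i$ is compact;
\item[ii)] $x\in Q_i(x,s)$ and $x\notin P_i(x,s)$;
\item[iii)] $Q_i(x,s)$ is closed in $G_i$.
\end{enumerate}
\end{definition}

\section{GAME REDUCTION}

\subsection{DEFINITIONS}

A \emph{paring} $H$ of $G$ is a family of subsets $H_i\subseteq G_i$, with the
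preferences restricted to $\prod_j H_j$. It is \emph{nonempty} if every $H_i$ is
nonempty. We put $H_{-i}=\prod_{j\ne i}H_j$. Inclusions and intersections of
parings are taken player by player.

\begin{definition}
For $x,y\in G_i$, write $y\succ_H x$ if $H_{-i}\neq\emptyset$ and
$y\in P_i(x,s)$ for all $s\in H_{-i}$. The strategy $x$ is
\emph{$H$-dominated} if $y\succ_H x$ for some $y\in G_i$, and
\emph{$H$-undominated} otherwise. A nonempty paring $H$ is \emph{stable} if, for
every $i$, all members of $H_i$ are $H$-undominated.
\end{definition}

In this definition the dominator ranges over all of $G_i$. In the next one it
must still be available.

\begin{definition}\label{def:red}
Let $H'\subseteq H$ be parings.
\begin{enumerate}
\item[i)] A strategy $x\in H_i$ is \emph{removable} from $H$ if $y\succ_H x$ for
some $y\in H_i$. We write $H\to H'$ if all members of each $H_i\setminus H'_i$
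are removable from $H$.
\item[ii)] The step $H\to H'$ is \emph{fast} if it removes every removable
strategy.
\item[iii)] We write $G\to^{*}H$ if $H=\bigcap_t R^t$ for some sequence
$G=R^0\to R^1\to\cdots$.
\item[iv)] $H$ is a \emph{maximal reduction} of $G$ if $G\to^{*}H$ and no
strategy is removable from $H$.
\end{enumerate}
\end{definition}

A step may remove nothing. Thus finite sequences are included, and $G\to^{*}R^t$
for each $t$. These are the conventions of \cite{DS}. The wording in \cite{Pa}
differs slightly, and Remark \ref{rem:conv} shows that our results cover it too.

\subsection{THE PROBLEM OF EXISTENCE AND ORDER INDEPENDENCE}

Compactness and open lower sections do not suffice by themselves. Both examples
below have two players and irreflexive preferences with open lower sections and
convex values.

\begin{example}\label{ex:T}
Let $G_i=\{0,1,2\}$, $P_i(x,s)=\{(x+1)\bmod 3\}$ and $Q_i(x,s)=\{x\}$. The only
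part of Condition (A) that fails is property $T$. The first fast step removes
every strategy.
\end{example}

\begin{example}
This is a variant of \cite[Example 1]{DS}. Let $G_i=[0,1]$,
$P_i(x,s)=\{y:x<y<1\}$ and $Q_i(x,s)=\{x\}\cup P_i(x,s)$. The only part of
Condition (A) that fails is iii). For each $a\in[0,1)$, the paring
$H_1=H_2=\{a,1\}$ is reached in one step and is a maximal reduction.
\end{example}

\subsection{UNDOMINATED STRATEGIES}

The first lemma supplies undominated dominators, which is the property called
$C(t)$ in \cite{Pa}, following Apt \cite{Apt}. The sets $Z(c)$ in the proof come
from \cite{DS,Pa}, where an existence theorem is applied inside one of them. We
intersect them along a chain instead.

\begin{lemma}\label{lem:chain}
Let $G$ satisfy Condition (A), and let $H$ be a paring with
$H_{-i}\neq\emptyset$. For every $x\in G_i$ there is an $H$-undominated
$x^{*}\in G_i$ such that $x^{*}=x$ or $x^{*}\succ_H x$.
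\end{lemma}

\begin{proof}
For $c\in G_i$, put
\[
D(c)=\bigcap_{s\in H_{-i}}P_i(c,s),\qquad Z(c)=\bigcap_{s\in H_{-i}}Q_i(c,s).
\]
Thus $D(c)=\{d:d\succ_H c\}$, and $Z(c)$ is a closed set containing $c$. By
property $T$,
\begin{equation}\label{eq:nest}
d\succ_H c\quad\Longrightarrow\quad
D(d)\subseteq Z(d)\subseteq D(c)\subseteq Z(c).
\end{equation}
In particular, the irreflexive relation $\succ_H$ is transitive. Let $C$ be a
maximal chain containing $x$. No strategy dominates all members of $C$, since it
would lie outside $C$ and extend it.

By (\ref{eq:nest}) and (F1), the sets $Z(c)$, $c\in C$, have a common point $z$.
If each $c\in C$ had a dominator $d\in C$, then $z\in Z(d)\subseteq D(c)$, and
$z$ would dominate all members of $C$. So $C$ has a greatest element $x^{*}$.
It is $H$-undominated, because a dominator of $x^{*}$ would also dominate all
members of $C$.
\end{proof}

The second lemma identifies strategies that are never removed. It is well known
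(compare \cite{Apt,CLL,DS}) and needs no assumption on the game.

\begin{lemma}\label{lem:survive}
Let $G\to^{*}H$.
\begin{enumerate}
\item[a)] If $H_{-i}\neq\emptyset$, then $H_i$ contains every $H$-undominated
member of $G_i$.
\item[b)] $H$ contains every stable paring.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(R^t)$ lead from $G$ to $H$. A strategy of player $i$ that is removed in
the step $R^t\to R^{t+1}$ is $K$-dominated for every paring $K$ with
$\emptyset\neq K_{-i}\subseteq R^t_{-i}$. Taking $K=H$ gives a). If $K$ is
stable, the same observation shows that $K\subseteq R^t$ implies
$K\subseteq R^{t+1}$, which gives b).
\end{proof}

\subsection{THE MAIN RESULTS}

We begin with uniqueness, for which the lower sections play no role.

\begin{theorem}\label{thm:unique}
Let $G$ satisfy Condition (A).
\begin{enumerate}
\item[a)] If $G\to^{*}H$ and $x\in G_i$ is $H$-dominated, then
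$x^{*}\succ_H x$ for some $H$-undominated $x^{*}\in H_i$.
\item[b)] If $G$ has a nonempty maximal reduction, then it has no other maximal
reduction.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Take $x^{*}$ from Lemma \ref{lem:chain}. It differs from $x$, and it belongs
to $H_i$ by Lemma \ref{lem:survive}\,a).

b) Let $M$ and $M'$ be maximal reductions, with $M$ nonempty. By a), an
$M$-dominated member of $M_i$ would be removable, so $M$ is stable. Lemma
\ref{lem:survive}\,b) gives $M\subseteq M'$. Then $M'$ is nonempty too, and
$M'\subseteq M$ by symmetry.
\end{proof}

Theorems 4, 6 and 8 of \cite{Pa} concern $U$-majorized, $Q_\theta$-majorized
and $L_S$-majorized correspondences $P:G_i\to2^{G_i}$. We take the auxiliary
maps $\theta$ and $S$ in these notions to be the identity, as Corollaries 1--3
of \cite{Pa} do. Each notion then requires, among other things, that whenever
$P(x)\neq\emptyset$ there is a majorant $B$ with $P(x)\subseteq B(x)$ and
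$x\notin B(x)$. Hence $x\notin P(x)$ for all $x$, and we obtain the following
result, which contains those three theorems and their corollaries.

\begin{corollary}
Let $G$ have property $T$ and compact strategy sets. Suppose that each
$Q_i(x,s)$ is closed and contains $x$, and that each $P_i(\cdot,s)$ is
$U$-, $Q_\theta$- or $L_S$-majorized, with $\theta$ and $S$ the identity. Then
both conclusions of Theorem \ref{thm:unique} hold.
\end{corollary}

We now turn to existence.

\begin{theorem}\label{thm:main}
Let $G$ satisfy Condition (A), and let each $P_i$ have compactly open lower
sections. Then $G$ has exactly one maximal reduction $M$, and $M$ is reached by
fast steps. Each $M_i$ is nonempty and compact, and the restriction of $P_i$ to
$\prod_j M_j$ has open lower sections.
\end{theorem}

\begin{proof}
Since $X$ is compact, the lower sections of $P_i$ are open, and the same is true
for any restriction of $P_i$ in the relative topology.

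Let $G=R^0\to R^1\to\cdots$ be the sequence of fast steps. If $R^t$ is nonempty,
then each player has an $R^t$-undominated strategy by Lemma \ref{lem:chain}.
This strategy belongs to $R^t_i$ by Lemma \ref{lem:survive}\,a), and it is not
removable. So all the $R^t$ are nonempty. By (F1), the compact sets
\[
M_i=\bigcap_{t}\cl R^t_i\qquad(i\in I)
\]
are nonempty as well.

We claim that $M$ is stable. Let $x,y\in G_i$ satisfy $y\succ_M x$; we must show
that $x\notin M_i$. The closed sets $F^t=\prod_{j\neq i}\cl R^t_j$ decrease to
$M_{-i}$, which lies in the open set $\{s\in G_{-i}:y\in P_i(x,s)\}$. By (F1),
some $F^t$ lies in this open set. By (F2), there is a neighborhood $V$ of $x$
with
\[
V\times F^t\subseteq P_i^{-1}(y).
\]
Thus every point of $V$ is $R^t$-dominated, and by Theorem
\ref{thm:unique}\,a) it has a dominator in $R^t_i$. As the step
$R^t\to R^{t+1}$ is fast, $V$ does not meet $R^{t+1}_i$. Hence
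$x\notin\cl R^{t+1}_i$, which proves the claim.

Lemma \ref{lem:survive}\,b) now gives $M\subseteq\bigcap_t R^t$, and the reverse
inclusion holds by the definition of $M$. So $G\to^{*}M$ by fast steps. Being
stable, $M$ is a maximal reduction, and by Theorem \ref{thm:unique}\,b) it is
the only one.
\end{proof}

Patriche's theorem is the following special case. Property $T$ is not repeated
in its statement in \cite{Pa}, but it is part of the definition of the class of
games there and is used in the proof. Example \ref{ex:T} shows that it is needed.

\begin{corollary}[{Patriche \cite[Theorem 9]{Pa}}]\label{cor:P}
Let $G$ be a general qualitative game with property $T$ whose strategy sets are
nonempty compact subsets of Hausdorff topological vector spaces. Assume that,
for all $i\in I$ and $(x,s)\in X$:
\begin{enumerate}
\item[i)] the lower sections of $P_i$ are compactly open, and $P_i(x,s)$ is
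convex;
\item[ii)] $x\notin P_i(x,s)$;
\item[iii)] $x\in Q_i(x,s)$;
\item[iv)] $Q_i(x,s)$ is closed and convex.
\end{enumerate}
Then $G$ has exactly one maximal reduction $M$. Each $M_i$ is nonempty and
compact, and the restriction of $P_i$ to $\prod_j M_j$ has compactly open lower
sections.
\end{corollary}

\begin{remark}\label{rem:conv}
The definitions printed in \cite{Pa} depart from Definition \ref{def:red} in two
ways. First, they require all steps in $G\to^{*}H$ to be fast. This only narrows
the class of reductions, and our $M$ belongs to the narrower class. Second, they
can be read as allowing any $H$-dominated strategy to be removed from $H$, even
if the dominator has already been discarded. By Theorem \ref{thm:unique}\,a),
the two readings give the same removable strategies whenever $G\to^{*}H$. By
induction on $t$ they give the same sequences $(R^t)$, and hence the same fast
steps and maximal reductions. So all the results above hold under either
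reading. Crescenzi \cite{Cr} compares the two readings for general games with
payoffs.
\end{remark}

Since convexity was not used, the result for games with payoffs follows too.

\begin{corollary}[{Dufwenberg and Stegeman \cite[Theorem 1]{DS}}]
Consider a game with nonempty compact strategy spaces and payoffs
$u_i:X\to\mathbb{R}$.
\begin{enumerate}
\item[a)] If each $u_i(\cdot,s)$ is upper semicontinuous, then a nonempty
maximal reduction is the only maximal reduction.
\item[b)] If each $u_i$ is continuous, then there is exactly one maximal
reduction, and it is nonempty and compact.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorems \ref{thm:unique} and \ref{thm:main} with
$P_i(x,s)=\{y:u_i(y,s)>u_i(x,s)\}$ and $Q_i(x,s)=\{y:u_i(y,s)\geq u_i(x,s)\}$.
\end{proof}

\section{CONCLUDING REMARKS}

The proof separates the roles of the hypotheses. Property $T$, irreflexivity and
the correspondences $Q_i$ enter only through Lemma \ref{lem:chain}, where,
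together with compactness, they produce undominated dominators. Open lower
sections ensure that a strategy which is dominated in the limit has been
removed, along with a whole neighborhood, after finitely many fast steps.
Convexity, the linear structure and the Hausdorff axiom are not needed.

\end{document}
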